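\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\by}{\mathbf{y}}
\newcommand{\feta}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{How uninformative can ABC model choice be?\\
The case of one-parameter natural exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robert, Marin and Pillai showed that a Bayes factor computed from a statistic that is sufficient within each of
two models may converge to one, even though the data separate the models. We determine how far this failure of
approximate Bayesian computation (ABC) can go in the setting of their examples: iid data from one of two distinct
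one-parameter natural exponential families, proper priors, and the sample mean as summary. For Meixner families
with a matching Cauchy prior, the ABC Bayes factor is \emph{equal} to one for every sample size and every dataset,
while the exact Bayes factor is exponentially consistent. We prove that there is no other such example and that it
is isolated by a gap. For any other pair whose priors are not both discrete, the total variation distance between
the two prior predictive laws of the summary is at least of order $n^{-4}$. An explicit pair attains the exponent
$4$.

\vspace{0.5cm}\noindent\textbf{Keywords}: likelihood-free methods, Bayes factor, sufficiency, variance function,
Meixner distribution, exchangeable sequences.
\end{abstract}

\section{Introduction}

When likelihoods are out of reach, models are often compared by simulating from each of them and counting the
simulations whose summary statistic falls near the observed one \citep{pritchard:1999}. With unlimited computing
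power, this ABC procedure returns the Bayes factor $B^{\feta}_{12}$ of the summary $\feta(\by)$ in place of the
Bayes factor $B_{12}$ of the data $\by$. The two agree for Gibbs random fields \citep{grelaud:2009}, and more
generally when the summary is sufficient for a model that contains both competitors \citep{didelot:2011}.

\cite{rmp:2011} pointed out that sufficiency within each model is not enough; see also \cite{rcmp:2011}. Both of
their lemmas compare two natural exponential families through the sum of the observations. For Poisson against
geometric data, $B^{\feta}_{12}$ has a finite positive limit. For two normal models with different known variances
and a common normal prior, the limit is one. They also observe that the law of the data given the summary can be
prescribed at will, but regard this construction as artificial. \cite{marin:2014} then gave a general explanation.
Under regularity conditions, if both models can reproduce the limit of the summary and have the same effective
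dimension, then $B^{\feta}_{12}$ stays bounded away from zero and infinity in probability. Methods for finding
better summaries followed \citep{prangle:2014,pudlo:2016}.

These results say that evidence does not accumulate. They do not say how little evidence there can be. In the
normal example, the summary still discriminates between the models to order $1/n$. Can another choice of families
and priors reduce this to $n^{-2}$, to $e^{-n}$, or to nothing?

We answer this question for one-parameter natural exponential families with proper priors. The evidence can be
exactly zero at every sample size. This happens for Meixner families under a matching Cauchy prior, and in no other
case. In all other cases, provided the priors are not both discrete, the evidence is at least of order $n^{-4}$ in
total variation, and this order is attained. Thus no such pair has evidence of order $n^{-5}$ or $e^{-n}$. We assume
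no smoothness or moments of the priors and no steepness of the families.

The exact case is related to a question of \cite{aldous:1985}, who asked whether an exchangeable sequence is
determined by the marginal laws of its partial sums. \cite{evans:zhou:1999} showed that it is not in general, and
that it is for countable mixtures of iid sequences that are nonnegative or have moment generating functions on a
common neighbourhood of zero. \cite{lin:2016} obtained further negative answers and studied related uniqueness
problems. Cauchy laws are a familiar source of such coincidences: the mean of a Dirichlet process with a Cauchy base
distribution is Cauchy for every precision \citep{yamato:1984}. Our theorem lists all counterexamples in which the
two sequences are mixtures over distinct one-parameter natural exponential families. The Meixner families and their
conjugate analysis are classical \citep{morris:1982,morris:1983}, and we claim no novelty for the integral in
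Lemma~\ref{lem:meixner}. To our knowledge, its consequence for model choice, its converse and the sharp gap are new.

Section~\ref{sec:setting} states the main theorem and Section~\ref{sec:meixner} presents the exact example. The
lower bound is proved in Section~\ref{sec:lower} and its sharpness in Section~\ref{sec:sharp}.
Section~\ref{sec:vector} treats summaries of any dimension under compactness assumptions, and
Section~\ref{sec:conclusion} concludes.

\section{Model choice from a common sufficient statistic}\label{sec:setting}

Under model $i\in\{1,2\}$, the observations $\by=(y_1,\ldots,y_n)$ are iid with density
$\exp\{\theta y-\kappa_i(\theta)\}$ with respect to a measure $\nu_i$ on $\R$ that is not a point mass. The
parameter $\theta$ ranges over the interior of $\{\kappa_i<\infty\}$, which is assumed nonempty. We index the family
by its mean $\mu=\kappa_i'(\theta)$, which ranges over an open interval $M_i$, and write $V_i(\mu)$ for the
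variance. The function $V_i$ is positive and analytic, and $\mathrm{d}\theta/\mathrm{d}\mu=1/V_i$. Two families
coincide if they share one distribution, or if their variance functions agree on an open interval
\citep{morris:1982,letac:mora:1990}. The prior $\pi_i$ is a probability measure on $M_i$ that does not depend on
$n$.

The summary is $\feta(\by)=\bar y$, which is minimal sufficient in both models. Let $m_{i,n}$ be its prior
predictive law under model $i$. Then $B^{\feta}_{12}$ is the likelihood ratio of $m_{1,n}$ to $m_{2,n}$, and we
measure the evidence available to ABC by
\[
\Delta_n=\sup_A\,|m_{1,n}(A)-m_{2,n}(A)|\,.
\]
When the models are equally likely a priori, the best rule based on $\bar y$ selects the right one with probability
$(1+\Delta_n)/2$, and the ideal ABC posterior probability differs from $1/2$ by $\Delta_n/2$ on average.

We say that the two models form a \emph{Meixner--Cauchy pair} if $M_1=M_2=\R$ and
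\[
V_i(\mu)=\frac{b^2+(\mu-a)^2}{\lambda_i}\,,\qquad
\pi_1(\mathrm{d}\mu)=\pi_2(\mathrm{d}\mu)\propto\frac{\mathrm{d}\mu}{b^2+(\mu-a)^2}\,,
\]
for some $a\in\R$, $b>0$ and distinct $\lambda_1,\lambda_2>0$. A prior is \emph{discrete} if it is carried by a
countable set.

\begin{theorem}\label{thm:main}
Consider two distinct one-parameter natural exponential families with proper priors.
\begin{enumerate}
\item[(a)] For a Meixner--Cauchy pair, $B^{\feta}_{12}(\by)=1$ for all $n$ and all $\by$, so that $\Delta_n=0$.
\item[(b)] For any other pair, there is a finite $K$ such that $\liminf_n n^K\Delta_n>0$. If moreover the priors are
not both discrete, then
\[
\liminf_{n\to\infty}\,n^4\Delta_n>0\,.
\]
\item[(c)] There is a pair, with a common positive analytic prior density on $\R$, for which $\Delta_n$ is of exact
order $n^{-4}$ and $\sup_{\by}|B^{\feta}_{12}(\by)-1|=O(n^{-4})$.
\end{enumerate}
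\end{theorem}

In (a) and (c), the full data settle the question exponentially fast. Indeed, suppose that they come from model 1
with mean $\mu_0$, and let $\theta_{i0}$ be the corresponding natural parameter in model $i$. The marginal
likelihood of model $i$ is its likelihood at $\mu_0$ multiplied by the prior expectation of
\[
\exp\big(n\big[(\theta-\theta_{i0})\bar y-\kappa_i(\theta)+\kappa_i(\theta_{i0})\big]\big)\,.
\]
As $\bar y\to\mu_0$, the maximum of the bracket tends to zero, and the bracket is uniformly small on small
neighbourhoods of $\theta_{i0}$. These have positive prior mass, so the expectation is $e^{o(n)}$. Hence
$n^{-1}\log B_{12}$ converges almost surely to the Kullback--Leibler divergence between the two distributions with
mean $\mu_0$, which is positive. The same argument applies under model 2.

\section{The special case of Meixner families}\label{sec:meixner}

For $\lambda>0$, the Meixner (or generalised hyperbolic secant) family has cumulant function
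$-\lambda\log\cos(\theta/\lambda)$ on $|\theta|<\lambda\pi/2$ \citep{morris:1982}. Its mean is
$\mu=\tan(\theta/\lambda)$ and its variance is $(1+\mu^2)/\lambda$. The standard Cauchy prior on $\mu$ is simply the
uniform prior on $\theta$.

\begin{lemma}\label{lem:meixner}
Under this prior, $\bar y$ is standard Cauchy for every $\lambda>0$ and every $n\ge1$.
\end{lemma}

\begin{proof}
Put $N=n\lambda$. Given $\mu$, the characteristic function of $\bar y$ is
\[
\big\{\cosh(v/N)-\mathrm{i}\mu\sinh(v/N)\big\}^{-N}.
\]
Let $v>0$. For complex $\mu$ in the closed upper half-plane, the expression in braces has real part at least one, so
the displayed function of $\mu$ is holomorphic and bounded there. By the Poisson integral formula, its average under
the Cauchy law is its value at $\mu=\mathrm{i}$, namely $\{\cosh(v/N)+\sinh(v/N)\}^{-N}=e^{-v}$. Negative $v$
follow by conjugation.
\end{proof}

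The change of variable $y\mapsto a+by$ now gives Theorem~\ref{thm:main}(a). The simplest instance, $\lambda_1=1$ and
$\lambda_2=2$, opposes the densities
\[
f_1(y|\phi)=\frac{\cos\phi\;e^{\phi y}}{2\cosh(\pi y/2)}
\qquad\text{and}\qquad
f_2(y|\phi)=\frac{2y\cos^2\!\phi\;e^{2\phi y}}{\sinh(\pi y)}\,,
\]
with $\phi$ uniform on $(-\pi/2,\pi/2)$. At every value of the mean, one variance is twice the other. Yet the model
index is independent of the summary in the ABC reference table. The accepted indices are therefore an exact sample
from the prior on models, whatever the data, the distance and the tolerance. The same holds for any number of
competing values of $\lambda$.

\section{Why the evidence cannot vanish faster than $n^{-4}$}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(b). By the law of large numbers, $m_{i,n}$ converges weakly to $\pi_i$, so
$\liminf\Delta_n>0$ unless the priors are equal. We therefore assume that $\pi_1=\pi_2=\Pi$. This measure is carried
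by the open interval $M=M_1\cap M_2$.

We expand $m_{1,n}-m_{2,n}$ in powers of $1/n$. Cancelling the first term determines the prior. Cancelling the next
two forces $V_1+V_2$ to be quadratic, and cancelling the fourth does the same for $V_1-V_2$.

\subsection{An expansion of the predictive law}

Let $\mathcal{T}$ be the set of $C^\infty$ functions on $\R$ whose derivative has compact support in $M$. These
functions are bounded. For either family, let $\chi_j(\mu)$ be the $j$th cumulant, so that $\chi_2=V$ and
$\chi_{j+1}=V\chi_j'$. Define functions $c_{k,m}$ and operators $L_k$ by
\[
\Big(\sum_{j\ge1}\frac{\chi_{j+1}\,s^j}{(j+1)!}\Big)^m=\sum_{k\ge m}c_{k,m}\,s^k\,,\qquad
L_kf=\sum_{m=1}^k\frac{c_{k,m}}{m!}\,f^{(k+m)}\,.
\]
Let $\Lambda_k(f)$ be the value of $\int L_kf\dd\Pi$ for model 1 minus its value for model 2.

\begin{lemma}\label{lem:expansion}
For $f\in\mathcal{T}$ and $K\ge1$,
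\[
\int f\dd(m_{1,n}-m_{2,n})=\sum_{k=1}^K n^{-k}\Lambda_k(f)+O(n^{-K-1})\,.
\]
In particular, if $\liminf n^K\Delta_n=0$, then $\Lambda_1,\ldots,\Lambda_K$ vanish on $\mathcal{T}$.
\end{lemma}

\begin{proof}
Choose $[a,b]\subset M$ whose interior contains the support of $f'$. The central moments of $\bar y$ are given by
\[
\E_\mu e^{z(\bar y-\mu)}=\exp\Big\{z\sum_{j\ge1}\frac{\chi_{j+1}(z/n)^j}{(j+1)!}\Big\}
=1+\sum_{k\ge1}n^{-k}\sum_{m=1}^k\frac{c_{k,m}}{m!}\,z^{k+m}\,.
\]
In particular $\E_\mu(\bar y-\mu)^{2K+2}=O(n^{-K-1})$ uniformly on $[a,b]$. Taylor's formula of order $2K+1$ yields
\[
\E_\mu f(\bar y)=f(\mu)+\sum_{k=1}^Kn^{-k}L_kf(\mu)+O(n^{-K-1})
\]
uniformly on $[a,b]$. For $\mu>b$, every $L_kf(\mu)$ is zero, and $f(\bar y)=f(\mu)$ unless $\bar y$ falls below the
upper end of the support of $f'$. The family is stochastically increasing, so this event is no more likely than
under the mean $b$, where it is exponentially unlikely. The case $\mu<a$ is symmetric. The expansion is thus uniform
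on $M$ and can be integrated against $\Pi$. The last assertion holds because
$|\int f\dd(m_{1,n}-m_{2,n})|\le2\|f\|_\infty\Delta_n$.
\end{proof}

\subsection{The first order determines the prior}

Put $r=V_1-V_2$. As the families are distinct, the zeros of $r$ in $M$ are isolated.

\begin{lemma}\label{lem:first}
If $\liminf n\Delta_n=0$, one of the following holds.
\begin{enumerate}
\item[(i)] $\Pi$ is carried by the zeros of $r$, and $\liminf n^K\Delta_n>0$ for some finite $K$.
\item[(ii)] Up to exchanging the models, $r>0$ on $M$ and $\Pi$ has density $p=c/r$ on $M$ for some constant $c>0$.
Moreover $\int_M\mathrm{d}\mu/V_1(\mu)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $2\Lambda_1(f)=\int f''r\dd\Pi=0$, and $f'$ is an arbitrary test function on $M$. The locally finite signed
measure $r\dd\Pi$ therefore has zero derivative, so it equals $c\dd\mu$ for a constant $c$.

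If $c\neq0$, then $\Pi$ has density $c/r$ away from the zeros of $r$. This density would not be integrable near a
zero, so there is none. After relabelling, $0<r<V_1$, which gives (ii).

If $c=0$, then $\Pi$ is carried by the zeros of $r$. Let $\mu_0$ be an atom. The two distributions with mean $\mu_0$
are different and have exponential moments, so there is a first order $j$ at which their cumulants differ, say by
$\delta\ne0$. Take $f\in\mathcal{T}$ with $f^{(j)}(\mu_0)=1$ and no other atom in the support of $f'$. For $m\ge2$,
the coefficient $c_{j-1,m}$ involves only cumulants of order less than $j$. Hence
$\Lambda_{j-1}(f)=\Pi(\{\mu_0\})\,\delta/j!\neq0$, and Lemma~\ref{lem:expansion} gives (i) with $K=j-1$.
\end{proof}

This already covers the two comparisons of \cite{rmp:2011}. Neither (i) nor (ii) is possible for the variance
functions $\mu+\mu^2$ and $\mu$ on $(0,\infty)$, or for two different constants on $\R$. In both comparisons,
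$\liminf n\Delta_n>0$ for \emph{all} proper priors.

Lemma~\ref{lem:first} also proves Theorem~\ref{thm:main}(b) when $\Pi$ is discrete. For the rest of this section, we
assume that $\Pi$ is not discrete and that $\liminf n^4\Delta_n=0$. Then (ii) holds, and we must show that the pair
is Meixner--Cauchy.

\subsection{The next three orders}

Since $p$ is smooth, integration by parts gives $\int L_kf\dd\Pi=\int f^{(k+1)}R_k[V]\dd\mu$, where
\[
R_k[V]=\sum_{m=1}^k\frac{(-1)^{m-1}}{m!}\,(p\,c_{k,m})^{(m-1)}\,.
\]
As $f'$ is an arbitrary test function,
\begin{equation}\label{eq:poly}
\Lambda_k=0\text{ on }\mathcal{T}\quad\Longleftrightarrow\quad
R_k[V_1]-R_k[V_2]\text{ is a polynomial of degree at most }k-1\,.
\end{equation}
Write $u=pV$. The cumulants are $\chi_3=VV'$, $\chi_4=V(V'^2+VV'')$ and $\chi_5=V(V'^3+4VV'V''+V^2V''')$. We obtain
$2R_1=u$ and
\begin{align}
24R_2&=4uV'-3(uV)'=uV'-3u'V\,,\label{eq:R2}\\
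48R_3&=2u(V'^2+VV'')-4(uVV')'+(uV^2)''=u''V^2\,,\label{eq:R3}\\
5760R_4&=48u(V'^3+4VV'V''+V^2V''')-\{u(200VV'^2+120V^2V'')\}'\nonumber\\
&\qquad+120(uV^2V')''-15(uV^3)'''\nonumber\\
&=u(-2V'^3+2VV'V''+3V^2V''')+u'(10VV'^2-15V^2V'')-15V^2(Vu'')'\,.\label{eq:R4}
\end{align}

From now on, $x$ denotes the argument of these functions. Put
\[
w=V_1+V_2\,,\qquad\tau=w/r>1\,.
\]
The two variance functions are $r(\tau\pm1)/2$ and the corresponding functions $u$ are $c(\tau\pm1)/2$. The
differences between the models in \eqref{eq:R2} and \eqref{eq:R3} are thus $c(r'\tau-r\tau')$ and
$c\,r^2\tau\tau''/2$. By \eqref{eq:poly}, there are polynomials $Q$ and $P$, of degrees at most one and two, such
that $r\tau'-r'\tau=Q$ and $r^2\tau\tau''=P$. Since $r\tau'+r'\tau=w'$, this reads
\begin{equation}\label{eq:logder}
\frac{r'}{r}=\frac{w'-Q}{2w}\,,\qquad\frac{\tau'}{\tau}=\frac{w'+Q}{2w}\,,\qquad
\frac{\tau''}{\tau}=\frac{P}{w^2}\,.
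\end{equation}
Substituting the second identity in the third gives an equation for $w$ alone,
\begin{equation}\label{eq:ode}
2ww''-w'^2=2\gamma w+H\,,
\end{equation}
where $\gamma=-Q'$ is a constant and $H=4P-Q^2$ has degree at most two.

\begin{lemma}\label{lem:line}
The interval $M$ is the whole real line.
\end{lemma}

\begin{proof}
Suppose that its upper end $b$ is finite; the lower end is handled in the same way. As $\int_M1/V_1<\infty$, the
natural parameter $\theta$ of model 1 has a finite limit when $\mu\uparrow b$. So does $\kappa_1(\theta)$, because
$\kappa_1'=\mu$ stays bounded. The densities of model 1 thus converge pointwise to a positive function. Fatou's
lemma, applied to $2V_1=\E(y_1-y_2)^2$, shows that $V_1$, and hence $w$, is bounded away from zero near $b$. The last
identity in \eqref{eq:logder} is then a linear equation for $\tau$ with a bounded coefficient. Therefore $\tau$,
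$pV_1$ and $pV_2$ are bounded near $b$.

Fix $a\in M$ and a smooth $f$ such that $f'$ has compact support in $(a,\infty)$ and $f'(b)=1$. Under model $i$, the
quantity $n\{\E_\mu f(\bar y)-f(\mu)\}$ converges to $f''(\mu)V_i(\mu)/2$ and is bounded in absolute value by
$\|f''\|_\infty V_i(\mu)/2$, which is $\Pi$-integrable on $(a,b)$. For $\mu\le a$ it tends to zero uniformly, as in
Lemma~\ref{lem:expansion}. Consequently
\[
n\int f\dd(m_{1,n}-m_{2,n})\longrightarrow\frac12\int_a^bf''\,r\,p\dd x=\frac c2\,,
\]
which contradicts $\liminf n\Delta_n=0$.
\end{proof}

\subsection{A proper prior forces $V_1+V_2$ to be quadratic}

Equation \eqref{eq:ode} has many solutions. The integrability of the prior rules out all but the polynomial ones.

\begin{lemma}\label{lem:quadratic}
The function $w$ is a polynomial of degree two.
\end{lemma}

\begin{proof}
We know that $\int_\R1/w\le\int_\R1/r<\infty$. In each unwanted case we show that $r(x)=O(x\log x)$ as
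$x\to+\infty$, which is a contradiction.

Put $\omega=\sqrt w$ and $J(x)=\int_1^xs\dd s/w(s)$. Since $Q(x)=Q(0)-\gamma x$ and $1/w$ is integrable, the first
identity in \eqref{eq:logder} gives
\begin{equation}\label{eq:r}
r\asymp\omega\,e^{\gamma J/2}\qquad\text{on }[1,\infty)\,.
\end{equation}
Equation \eqref{eq:ode} can be written $4\omega^3\omega''=2\gamma\omega^2+H$. It implies the two identities
\begin{equation}\label{eq:two}
2ww'''=2\gamma w'+H'\,,\qquad
\Big(\omega'^2-\gamma\log\omega+\frac{H}{4w}\Big)'=\frac{H'}{4w}\,.
\end{equation}
Integrating the second one, we get
\begin{equation}\label{eq:energy}
\omega'^2=\gamma\log\omega+O(1+J)\qquad\text{on }\{x\ge1:\ \omega(x)\ge x\}\,.
\end{equation}

\emph{The case $\gamma\le0$ is impossible.} Here $|\omega'|=O(\sqrt{1+J})$ on the set in \eqref{eq:energy}.
Integrate from the last point of $[1,x]$ at which $\omega(s)\le s$, or from $1$ if there is none. As $J$ is
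increasing, this gives $\omega=O(x\sqrt{1+J})$. If $\gamma<0$, then $r=O(x)$ by \eqref{eq:r}.

If $\gamma=0$, then $r\asymp\omega$, and $w'''=H'/(2w)$ eventually has a constant sign. Thus $w''$ has a limit, which
lies in $[0,\infty]$ because $w>0$. If the limit is finite, then $r=O(x)$. If it is infinite, then $J=O(\log x)$ and
$r=O(x\sqrt{\log x})$.

\emph{The case $\gamma>0$.} Put $\varphi=w'+H'/(2\gamma)$. As $H'$ is affine, \eqref{eq:two} gives
\[
\varphi''=w'''=\gamma\varphi/w\,.
\]
If $\varphi\equiv0$, then $w$ is a polynomial of degree at most two, and the degree is two because $1/w$ is
integrable. Suppose then that $\varphi\not\equiv0$. The functions $\varphi$ and $\varphi'$ have no common zero, so
$(\varphi\varphi')'=\varphi'^2+\gamma\varphi^2/w>0$. After reflecting the real line if necessary, which leaves
$\gamma$ unchanged, we have $\varphi\varphi'>0$ for large $x$. Then $|\varphi|$ is eventually convex and increasing,
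and it grows at least linearly. In particular $w'''$ eventually has a constant sign, and $w''$ has a limit in
$[0,\infty]$. A finite limit would give $w=O(x^2)$, so that $|w'''|$ would be at least of order $1/x$, which is
incompatible with a finite limit. Hence $w''\to\infty$.

It follows that $w/x^2\to\infty$, that $\omega'>0$ eventually and that $J=o(\log x)$. By \eqref{eq:energy},
$\omega'\sim\sqrt{\gamma\log\omega}$. Thus $(\omega/\sqrt{\log\omega})'\to\sqrt\gamma$, and so
$w\sim\gamma x^2\log x$ and $J=O(\log\log x)$. A second use of \eqref{eq:energy} yields
$\omega'^2=\gamma\log x+O(\log\log x)$, and after integration
\[
w(x)=\gamma x^2\log x\,\Big\{1+O\Big(\frac{\log\log x}{\log x}\Big)\Big\}\,.
\]
Therefore $\gamma J=\log\log x+O(1)$, and \eqref{eq:r} gives $r\asymp x\log x$. This is the required contradiction.
\end{proof}

\subsection{The fourth order identifies the pair}

An affine change of the observations affects neither $\Delta_n$ nor the property of being a Meixner--Cauchy pair. We
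may thus assume that $w$ is a multiple of $1+x^2$. By \eqref{eq:logder}, $r'/r=(\alpha x+\beta)/(1+x^2)$ for some
real $\alpha$ and $\beta$, that is,
\begin{equation}\label{eq:pearson}
r(x)\propto(1+x^2)^{\alpha/2}\,e^{\beta\arctan x}\,.
\end{equation}
Since $1/r$ is integrable and $r<w$, we have $1<\alpha\le2$.

\begin{lemma}\label{lem:fourth}
In \eqref{eq:pearson}, $\alpha=2$ and $\beta=0$.
\end{lemma}

\begin{proof}
With $p=c/r$ held fixed, $R_4[V]$ is a homogeneous form of degree four in $V$ and its derivatives. Let $N_j$ be the
coefficient of $s^j$ in $R_4[w+sr]$. As the variance functions are $(w\pm r)/2$,
\[
R_4[V_1]-R_4[V_2]=(N_1+N_3)/8\,,
\]
and this is a polynomial by \eqref{eq:poly}. Each monomial of $N_j$ contains one derivative of $p$, $j$ derivatives
of $r$ and $4-j$ derivatives of $w$, possibly of order zero. All the ratios $r^{(l)}/r$ and $p^{(l)}/p$ are rational
functions. Hence so are $N_1$ and $N_3/r^2$.

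We check that $N_3\not\equiv0$. By homogeneity, $N_3$ is the derivative of $R_4[r+sw]$ at $s=0$. Take $V=r+sw$ and
$u=c(1+s\tau)$ in \eqref{eq:R4}. Since $w'''=0$,
\begin{align*}
5760N_3/c={}&\tau(-2r'^3+2rr'r''+3r^2r''')\\
&+\{-6r'^2w'+2(wr'r''+rw'r''+rr'w'')+6rwr'''\}\\
&+\tau'(10rr'^2-15r^2r'')\\
&-15r^2(r'\tau''+r\tau''')\,.
\end{align*}
As $x\to\infty$, the ratio $x^lr^{(l)}/r$ tends to $\alpha(\alpha-1)\cdots(\alpha-l+1)$. The same holds for $w$ and
$\tau$, with $2$ and $2-\alpha$ in place of $\alpha$. After division by $r^2w/x^3$, the four lines converge to
\[
3\alpha^3-11\alpha^2+6\alpha\,,\qquad8\alpha^3-28\alpha^2+12\alpha\,,\qquad
5\alpha^3-25\alpha^2+30\alpha\,,\qquad0\,.
\]
Their sum is $16\alpha(\alpha-1)(\alpha-3)$, which is not zero for $1<\alpha\le2$.

Thus $N_3$ is rational, being a polynomial minus $N_1$, and $N_3/r^2$ is a nonzero rational function. So $r^2$ is
rational, and the residues of its logarithmic derivative are integers. The residue at $x=\mathrm{i}$ is
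$\alpha-\mathrm{i}\beta$. This forces $\beta=0$ and $\alpha=2$.
\end{proof}

Both $w$ and $r$ are now multiples of $1+x^2$. So are $V_1$ and $V_2$, and $p=c/r$ is the Cauchy density. This
completes the proof of Theorem~\ref{thm:main}(b).

\section{A perturbed Meixner illustration}\label{sec:sharp}

To stop exactly at the fourth order, we take $\alpha=2$ and $\beta=1$ in \eqref{eq:pearson}. For a small
$\varepsilon>0$, let
\begin{equation}\label{eq:pair}
V_{1}(x),\,V_2(x)=(1+x^2)\big(1\pm\varepsilon e^{\arctan x}\big)\,,\qquad
p(x)=c_0\,\frac{e^{-\arctan x}}{1+x^2}\,,
\end{equation}
where $c_0$ is the normalising constant. Here $u=c_0(e^{-\arctan x}\pm\varepsilon)$. By \eqref{eq:R2} and
\eqref{eq:R3}, the differences between the models in $2R_1$, $24R_2$ and $48R_3$ are
\begin{equation}\label{eq:three}
2c_0\varepsilon\,,\qquad8c_0\varepsilon(1+x)\,,\qquad4c_0\varepsilon(1+2x)\,,
\end{equation}
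so the polynomial condition in \eqref{eq:poly} holds for $k=1,2,3$. It remains to show that $V_1$ and $V_2$ are
variance functions, and to pass from test functions to a uniform bound on the Bayes factor.

\subsection{Existence of the families}

In this subsection $\varepsilon$ may have either sign. Put $t(\theta)=\theta-\log(1-\varepsilon e^\theta)$, so that
$e^{-\theta}=e^{-t}+\varepsilon$ and $t'=1+\varepsilon e^t$. Define real numbers $\theta_\pm$ by
$t(\theta_\pm)=\pm\pi/2$.

\begin{lemma}\label{lem:exist}
For $|\varepsilon|$ small enough, there is a positive continuous function $\ell$, with
$\ell(y)\asymp(1+|y|)e^{-\theta_\pm y}$ for $\pm y\ge0$, such that
\begin{equation}\label{eq:levy}
\kappa(\theta)=\theta\tan t(0)+\int_\R(e^{\theta y}-1-\theta y)\,\frac{\ell(y)}{y^2}\dd y\,,\qquad
\theta_-<\theta<\theta_+\,,
\end{equation}
is the cumulant function of a family with mean domain $\R$ and variance function
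$(1+x^2)(1+\varepsilon e^{\arctan x})$.
\end{lemma}

\begin{proof}
On the strip $|\mathrm{Re}\,\zeta|\le\pi$, the function $t$ is holomorphic, with $t(\zeta)=\zeta+O(\varepsilon)$ and
$t'(\zeta)=1+O(\varepsilon)$ uniformly. In particular it is injective. The only poles of
\[
G=(\tan t)'=t'/\cos^2t
\]
in the strip are therefore $\theta_\pm=\pm\pi/2+O(\varepsilon)$. The principal parts are
$b_\pm/(\zeta-\theta_\pm)^2$, with $b_\pm=1/t'(\theta_\pm)=1+O(\varepsilon)$. Outside the discs of radius $1/2$
centred at $\pm\pi/2$, we have $G(\zeta)=O(e^{-2|\mathrm{Im}\,\zeta|})$ uniformly in $\varepsilon$. Define the real
continuous function
\[
\ell(y)=\frac1{2\pi}\int_\R G(\mathrm{i}v)\,e^{-\mathrm{i}vy}\dd v\,.
\]
Moving the line of integration to $\mathrm{Re}\,\zeta=\pm\pi$ gives, uniformly in $\varepsilon$,
\[
\ell(y)=b_\pm\,|y|\,e^{-\theta_\pm y}+O(e^{-\pi|y|})\qquad(\pm y\ge0)\,.
\]
Hence $\ell>0$ outside a compact set that does not depend on $\varepsilon$. As $\varepsilon\to0$, dominated
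convergence shows that $\ell$ tends uniformly to
\[
\frac1{2\pi}\int_\R\frac{e^{-\mathrm{i}vy}}{\cosh^2v}\dd v=\frac{y}{2\sinh(\pi y/2)}>0\,.
\]
For small $|\varepsilon|$, the function $\ell$ is thus positive everywhere and has the announced order.

By the L\'evy--Khintchine formula, \eqref{eq:levy} is the cumulant function of an infinitely divisible law. Fourier
inversion and analytic continuation give $\kappa''(\zeta)=\int e^{\zeta y}\ell(y)\dd y=G(\zeta)$ for
$\theta_-<\mathrm{Re}\,\zeta<\theta_+$. The mean is therefore $x=\tan t(\theta)$, which covers $\R$, and the
variance is $(1+x^2)\,t'=(1+x^2)(1+\varepsilon e^{\arctan x})$.
\end{proof}

\subsection{The ABC Bayes factor}

\begin{lemma}\label{lem:uniform}
For the pair \eqref{eq:pair} with $\varepsilon>0$ small and fixed, $\sup_{\by}|B^{\feta}_{12}(\by)-1|=O(n^{-4})$.
\end{lemma}

\begin{proof}
We use the saddlepoint method \citep{daniels:1954} and check that it is uniform over the whole line. Consider either
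model. Given $x\in\R$, let $\theta$ be its natural parameter, $\delta$ the distance from $\theta$ to
$\{\theta_-,\theta_+\}$, and $\sigma^2=G(\theta)$ the variance. Then $\sigma\asymp1/\delta$, and in particular
$\sigma$ is bounded away from zero. Put
\[
\Psi_x(z)=\kappa(\theta+z/\sigma)-\kappa(\theta)-zx/\sigma\,,
\]
so that $\Psi_x(0)=\Psi_x'(0)=0$ and $\Psi_x''(0)=1$. There is a constant $c_1>0$, independent of $x$, with the
following properties.
\begin{enumerate}
\item[(1)] The functions $\Psi_x$ are holomorphic and uniformly bounded on $|z|\le c_1$. Indeed,
$\Psi_x''(z)=G(\theta+z/\sigma)/G(\theta)$, and $|G(\zeta)|\le G(\mathrm{Re}\,\zeta)=O(\delta^{-2})$ when
$|\zeta-\theta|\le\delta/2$.
\item[(2)] For real $z$ in its domain, $\Psi_x(z)\ge c_1\min(z^2,|z|)$. This follows from (1) and convexity, after
decreasing $c_1$.
\item[(3)] For real $v$, $|e^{\Psi_x(\mathrm{i}v)}|\le(1+c_1v^2)^{-c_1}$. Indeed, \eqref{eq:levy} gives
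\[
-\mathrm{Re}\,\Psi_x(\mathrm{i}v)=\int_\R\{1-\cos(vy/\sigma)\}\,e^{\theta y}\,\frac{\ell(y)}{y^2}\dd y\,.
\]
Keep only the half-line on the side of the endpoint nearest to $\theta$. By Lemma~\ref{lem:exist}, the result is at
least a constant times
\[
\int_0^\infty\{1-\cos(vy/\sigma)\}\,e^{-\delta y}\,\frac{\mathrm{d}y}{y}
=\frac12\log\Big(1+\frac{v^2}{\sigma^2\delta^2}\Big)\,.
\]
\end{enumerate}

By (3), $\bar y$ has a continuous density for all large $n$. Under the parameter $\theta$, its value at $x$ is
$(n/2\pi\sigma)\int e^{n\Psi_x(\mathrm{i}v)}\dd v$. Under the parameter $\theta+z/\sigma$, this value is multiplied
by $e^{-n\Psi_x(z)}$. The prior density of the natural parameter is $p(x)\sigma^2=c_0e^{-\theta}$. The density of
$m_{i,n}$ at $x$ is therefore
\[
p(x)\;\frac n{2\pi}\int_\R e^{n\Psi_x(\mathrm{i}v)}\dd v\;\int e^{-n\Psi_x(z)-z/\sigma}\dd z\,,
\]
where the last integral runs over the real domain of $\Psi_x$.

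By (2) and (3), the regions $|v|>n^{-2/5}$ and $|z|>n^{-2/5}$ contribute less than any power of $1/n$, uniformly in
$x$. On the remaining regions, rescale the variables by $\sqrt n$ and expand the integrands around the Gaussian
density in powers of $n^{-1/2}$. By (1), the coefficients and remainders are bounded uniformly in $x$, and the odd
powers integrate to zero. The density of $m_{i,n}$ thus equals
\[
p(x)\Big\{1+\sum_{k=1}^3\frac{a_{i,k}(x)}{n^k}+O(n^{-4})\Big\}
\]
uniformly in $x$. The $a_{i,k}$ are polynomials in $1/\sigma$ and the derivatives of $\Psi_x$ at zero, so they are
bounded and continuous.

By Lemma~\ref{lem:expansion}, \eqref{eq:poly} and \eqref{eq:three}, $\int f\dd(m_{1,n}-m_{2,n})=O(n^{-4})$ for every
smooth $f$ with compact support. Hence $a_{1,k}=a_{2,k}$ for $k\le3$, and the ratio of the two densities is
$1+O(n^{-4})$ uniformly.
\end{proof}

Lemma~\ref{lem:uniform} implies that $\Delta_n=O(n^{-4})$. The pair is not Meixner--Cauchy, so
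Theorem~\ref{thm:main}(b) supplies the matching lower bound. This proves Theorem~\ref{thm:main}(c).

\section{Vector summaries}\label{sec:vector}

Both of our examples use heavy-tailed priors. Under compactness assumptions, even the first order cannot cancel, and
this holds in any dimension. Let the measures $\nu_i$ now live on $\R^d$, neither being carried by a hyperplane, and
let $V_i(\mu)$ be the covariance matrices. Case (ii) below covers independent replicates of two finite Gibbs fields
that share their potential but have different positive reference weights, provided the two induced families for the
potential are distinct.

\begin{theorem}\label{thm:vector}
Consider two distinct natural exponential families on $\R^d$, with proper priors that are not both singular with
respect to Lebesgue measure. Suppose that (i) each prior has compact support in its mean domain, or that (ii)
$\nu_1$ and $\nu_2$ have the same finite support. Then $\liminf n\Delta_n>0$.
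\end{theorem}

\begin{proof}
As before, we may assume that the priors have a common value $\Pi$. Let $\kappa_i^*$ be the Legendre transform of
$\kappa_i$, whose Hessian on the mean domain is $V_i^{-1}$. Put $f=\kappa_2^*-\kappa_1^*$ and
\[
\Gamma=\int\big\{\tr(V_2^{-1}V_1)+\tr(V_1^{-1}V_2)-2d\big\}\dd\Pi\,.
\]
The integrand is nonnegative and vanishes only where $V_1=V_2$. If $\Gamma=0$, then $V_1=V_2$ on a set of positive
Lebesgue measure, hence on an open set by analyticity. There $f$ is affine, so $\kappa_2$ is locally a translate of
$\kappa_1$ plus a constant, and the families coincide. Thus $\Gamma\in(0,\infty]$.

In case (i), multiply $f$ by a smooth cutoff that has compact support in $M_1\cap M_2$ and equals one near the
support of $\Pi$. Taylor's formula and dominated convergence give
\[
n\int f\dd(m_{1,n}-m_{2,n})\longrightarrow\frac12\int\tr\{(V_1-V_2)(V_2^{-1}-V_1^{-1})\}\dd\Pi=\frac\Gamma2\,.
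\]

In case (ii), let $A$ be the common support. The function $\kappa_1-\kappa_2$ lies between the minimum and the
maximum of $\log(\mathrm{d}\nu_1/\mathrm{d}\nu_2)$ on $A$. The same then holds for $f$ on the convex hull of $A$, so
$f$ is bounded. For a fixed $\mu$, put
$D_i=\kappa_i^*(\bar y)-\kappa_i^*(\mu)-\nabla\kappa_i^*(\mu)\cdot(\bar y-\mu)\ge0$. Writing $\E_j$ for the
expectation under model $j$ with mean $\mu$, we have
\[
\E_1f(\bar y)-\E_2f(\bar y)=\E_1D_2+\E_2D_1-\E_1D_1-\E_2D_2\,.
\]
By the variational formula for relative entropy, $D_i$ is at most the Kullback--Leibler divergence of the empirical
distribution from the distribution of model $i$. So $nD_i$ is at most Pearson's chi-squared statistic. Under model
$i$, that statistic has mean $|A|-1$ and, for fixed $\mu$, a second moment bounded in $n$. Hence $n\E_iD_i$ is at
most $|A|-1$ and, by the central limit theorem, converges to $d/2$. For the other two terms, Fatou's lemma gives
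$\liminf n\E_jD_i\ge\tr(V_i^{-1}V_j)/2$. Integrating against $\Pi$, by bounded convergence and Fatou's lemma
respectively, we obtain $\liminf n\int f\dd(m_{1,n}-m_{2,n})\ge\Gamma/2$.

In both cases the test function is bounded, and the result follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The warning of \cite{rmp:2011} holds in an exact form. Two elementary iid models with uniform priors can be told
apart exponentially fast, and yet ABC based on their common minimal sufficient statistic returns the prior model
probabilities at every sample size. Among distinct one-parameter natural exponential families with proper priors,
this total loss characterises the Meixner--Cauchy pairs. For all other pairs whose priors are not both discrete, the
summary retains evidence of order at least $n^{-4}$, and the exponent cannot be lowered. This residual evidence is
far too small to be of practical use. Its role is to mark the limit of negative results of this kind.

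The restriction to proper priors matters. Under the improper prior $\mathrm{d}\mu/\mu$, a gamma integral and a beta
integral show that the Poisson and geometric models both give mass $1/S$ to each value $S\ge1$ of the sum, for every
$n$. We have not classified such improper coincidences. Nor do we know whether a gap exists for vector summaries
outside the scope of Theorem~\ref{thm:vector}, where products of Meixner--Cauchy pairs again give a total loss of
evidence.

\end{document}
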